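\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\clip}{\operatorname{clip}}

\title{Outlier-Robust Training up to the Exact Breakdown Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reweighting samples through a robust loss kernel is a common way to train a model on corrupted data. Talak, Georgiou, Shi, and Carlone stated a convergence theorem for one such method, the Adaptive Alternation Algorithm. Their theorem assumes that the iterates never leave a region determined by the outliers, and it does not say how many outliers can be tolerated. We replace it with a global guarantee that is optimal, including its constants.
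First, we give a parameter update for the Huber kernel that has the smallest possible worst-case gradient bias.
Second, we analyze the alternation algorithm with this update, for $L$-smooth inlier losses, a $\mu$-Polyak-{\L}ojasiewicz outlier-free objective, and a fraction $\lambda<\mu/L$ of arbitrary outliers. From every initialization, the excess loss falls linearly to $\lambda L\Delta/(\mu-\lambda L)$, where $\Delta$ measures how far the inliers are from being fitted exactly. Stochastic versions come arbitrarily close to this value.
Third, we show that no algorithm has a larger breakdown point or a smaller error.
The same update gives a robust summation rule with constant $1$, which answers an open question of Gaucher, Dieuleveut, and Hendrikx. It also attains the optimal coefficient $k/(n-2k)$ for averaging $n$ vectors of which $k$ are adversarial.
\end{abstract}

\section{Introduction}

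Data that is collected or labeled automatically usually contains wrong samples, and one such sample can move the minimizer of $\sum_i f_i(w)$ arbitrarily far. A standard defense is to solve
\begin{equation}\label{eq:robust}
\underset{w\in\R^d}{\text{Minimize}}\quad \frac1n\sum_{i=1}^n\sigma_c(f_i(w)),
\end{equation}
where $\sigma_c$ is a concave kernel with scale $c$. A gradient step on \eqref{eq:robust} gives sample $i$ the weight $\sigma_c'(f_i(w))$. The difficulty is in choosing $c$. A large scale lets the outliers pull the model, and a small scale suppresses the inliers that the model has yet to fit.

\citet{Talak25} adapt $c$ during training and study convergence to the optimum of the outlier-free problem. Their theorem is conditional on the trajectory, and they report being unable to relate convergence explicitly to the outlier fraction. Explicit sufficient conditions have since been found for loss filtering on convex, noiseless problems \citep{Haddock26}. Work on Byzantine-robust learning gives guarantees that are optimal up to constant factors \citep{Allouah23b,Gaucher25,Gaucher26}. These constants multiply the outlier fraction, so they decide whether a guarantee applies at all. The best rules we know of lose a factor of two. We remove this factor and determine the limits of the problem exactly (Table~\ref{tab:compare}).

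\begin{table}[h]
\centering
\begin{tabular}{lccc}
 & \citet{Gaucher25,Gaucher26} & This paper & Best possible\\ \hline
Breakdown point (Assumption~\ref{as:main}) & $\mu/(2L)^{\dagger}$ & $\mu/L$ & $\mu/L$\\[1mm]
Limiting excess loss & $\frac{2\lambda L\Delta}{\mu-2\lambda L}{}^{\dagger}$ & $\frac{\lambda L\Delta}{\mu-\lambda L}$ & $\frac{\lambda L\Delta}{\mu-\lambda L}$\\[1mm]
Robust summation constant & $2$ & $1$ & $1$\\[1mm]
Robust averaging coefficient & $\frac{2k}{n-3k}$ & $\frac{k}{n-2k}$ & $\frac{k}{n-2k}$\\[1mm] \hline
\end{tabular}
\caption{Guarantees with $k=\lambda n$ outliers. Entries marked $\dagger$ result from using the earlier summation rule in our descent argument. The lower bounds in the last two rows were already known.}
\label{tab:compare}
\end{table}

\subsection{Contribution}
\begin{enumerate}
\item We give a rule for the scale of the Huber kernel and prove a sharp bound on the resulting bias (Theorem~\ref{thm:bias}). The rule takes $O(n\log n)$ time. It needs a bound on the number of outliers and no other information about them.
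\item We prove global linear convergence of the alternation algorithm with this rule (Theorem~\ref{thm:main}). The result covers full batches, single samples with stale weights, and mini-batches. It needs no convexity, no alignment of gradients, and no condition on the trajectory.
\item We prove that the breakdown point and the limiting error are exactly minimax optimal (Theorem~\ref{thm:lower}).
\item We obtain the optimal constants for robust summation, for robust averaging, and for distributed learning under gradient dissimilarity (Section~\ref{sec:apps}).
\end{enumerate}

\subsection{Organization}
Sections~\ref{sec:back} and~\ref{sec:prob} give the background and the problem. Sections~\ref{sec:kernel} and~\ref{sec:algo} construct the parameter rule and the algorithm, which Section~\ref{sec:theory} analyzes. Applications, related work, and conclusions follow in Sections~\ref{sec:apps}--\ref{sec:conc}. The appendices contain the proofs.

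\section{Background: Two Ways of Controlling Outliers}\label{sec:back}

\subsection{Adaptive Alternation with Robust Loss Kernels}
A robust loss kernel, in the sense of \citet{Talak25}, is a concave function whose derivative decreases from $1$ at the origin to $0$ at infinity. Their algorithm $\mathrm{AAA}_T$ comes from a variant of the duality of \citet{Black96}. It chooses $c$ so that the weights $u_i=\sigma_c'(f_i(w))$ have a prescribed mean $\zeta$, ideally the inlier fraction. It then takes $T$ stochastic gradient steps on $\frac1n\sum_iu_if_i$, and repeats.

Their main theorems (Section~6.3 of that paper) concern inlier losses that are smooth, Polyak-{\L}ojasiewicz (PL), and aligned with the outlier-free objective $f_I$:
\begin{equation}\label{eq:align}
\nabla f_i(w)^{\mathsf T}\nabla f_I(w)\ge0\quad\text{for every inlier $i$ and every $w$.}
\end{equation}
They assert that the expected excess loss becomes arbitrarily small for small step sizes. This is under the proviso that, at every iterate, the weighted outlier gradients are bounded in mean square and a positivity condition on the kernel holds.

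\begin{remark}[Variance and Bias]
That analysis tracks the variance caused by the outliers. Their bias appears in Appendix~G of \citet{Talak25} as a negative term in a lower bound, and is then dropped without justification. We therefore use none of those convergence results. In our analysis, the bias determines both the breakdown point and the final error.
\end{remark}

\subsection{Robust Summation in Distributed Learning}
\begin{definition}[Robust Summation; \citealp{Gaucher25}]\label{def:sum}
A rule $\mathcal A$ is a $(k,\rho)$-robust summation if, for all vectors $z_i\in\R^d$, masses $\omega_i\ge0$, and sets $S$ with $\sum_{i\notin S}\omega_i\le k$,
\[
\Big\|\mathcal A\big((\omega_i,z_i)_i\big)-\sum_{i\in S}\omega_iz_i\Big\|^2\le\rho\,k\sum_{i\in S}\omega_i\norm{z_i}^2 .
\]
\end{definition}
\citet{Gaucher25} show that trimming has $\rho=4$, that clipping at the $2k$-th largest norm has $\rho=2$, and that $\rho<1$ is impossible. They attain $\rho=1$ with an oracle that knows $S$, and ask whether a practical rule can do the same.

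\section{Problem Statement}\label{sec:prob}
We are given differentiable losses $f_1,\dots,f_n:\R^d\to[0,\infty)$ and an integer $1\le k<n$. The index set $[n]$ is split in an unknown way into inliers $I$ and outliers $O$, with $|O|\le k$. Nothing more is assumed of the outliers, which may be chosen with knowledge of the inliers and the algorithm. Put $\lambda=k/n$. With the normalization of \citet{Talak25}, the outlier-free objective and the excess loss are
\[
f_I(w)=\frac1n\sum_{i\in I}f_i(w),\qquad \delta(w)=f_I(w)-f_I^*,\qquad f_I^*=\inf f_I .
\]
The goal is to make $\delta$ small. We write $x_+=\max\{x,0\}$, and $\clip(z,a)$ for the projection of $z$ onto the ball of radius $a$ about the origin.

\section{Huber Kernel with a Sharp Threshold}\label{sec:kernel}

\subsection{Scores and Weights}
Each sample receives a score $r_i\ge0$. Given a threshold $\tau\ge0$, its weight is
\begin{equation}\label{eq:weights}
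u_i=1\ \text{ if }r_i\le\tau,\qquad u_i=\tau/r_i\ \text{ if }r_i>\tau .
\end{equation}
Let $L$ be the smoothness constant of the inliers. Our results hold for either of two scores, each with its own noise level $\Delta$:
\begin{equation}\label{eq:scores}
\begin{array}{lll}
\text{loss score:}& r_i(w)=\sqrt{2Lf_i(w)},& \Delta=f_I^*,\\[1mm]
\text{gradient score:}& r_i(w)=\norm{\nabla f_i(w)},& \Delta=f_I^*-\frac1n\sum_{i\in I}\inf f_i .
\end{array}
\end{equation}
The second $\Delta$ is the quantity $\Delta_{f_I}$ of \citet{Talak25}. The two agree if every inlier loss has infimum zero. With the loss score and $\tau>0$, we have $u_i=\sigma_c'(f_i(w))$ for $c=\tau^2/(2L)$ and the kernel of \citet{Huber64},
\[
\sigma_c(x)=x\ \text{ for }x\le c,\qquad \sigma_c(x)=2\sqrt{cx}-c\ \text{ for }x>c .
\]

\subsection{Sharp Bias Bound}
Suppose that $\norm{z_i}\le r_i$ for all $i$, and let $S\subseteq[n]$. The triangle inequality gives the usual estimate
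\begin{equation}\label{eq:psi}
\Big\|\sum_{i=1}^nu_iz_i-\sum_{i\in S}z_i\Big\|\le\Psi_S(\tau):=\sum_{i\in S}(r_i-\tau)_++\sum_{i\notin S}\min\{r_i,\tau\}.
\end{equation}
We need a single $\tau$ that works for every candidate inlier set $S$. We choose it so that the largest bias that can arise among the $n-k$ lowest scores equals $k\tau$, the largest pull of $k$ clipped samples.

\begin{definition}[Balanced Threshold]\label{def:tau}
Let $H$ index the $k$ highest scores, with ties broken arbitrarily, and let $K=[n]\setminus H$. Define
\[
\Lambda(\tau)=\max_{P\subseteq K,\ |P|\le k}\Big[\sum_{i\in K\setminus P}(r_i-\tau)_++\sum_{i\in P}\min\{r_i,\tau\}\Big].
\]
A threshold $\tau\ge0$ is \emph{balanced} if $\Lambda(\tau)=k\tau$.
\end{definition}

\begin{theorem}[Sharp Bias Bound]\label{thm:bias}
Let $\tau$ be balanced. Then at most $2k$ scores exceed $\tau$. For every $S\subseteq[n]$ with $|S|\ge n-k$,
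\begin{equation}\label{eq:sharp}
\Psi_S(\tau)^2\le k\sum_{i\in S}r_i^2\qquad\text{and}\qquad k\tau^2\le\sum_{i\in S}r_i^2 .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:bias}. This is the main new ingredient of the paper.

\section{Balanced Alternation Algorithm}\label{sec:algo}

\subsection{Alternation Algorithm}
We keep the structure of $\mathrm{AAA}_T$ and change its kernel and parameter update.

\begin{algo}[Balanced $\mathrm{AAA}_T$]\label{alg:main}
Given $w_0$, a step size $\eta>0$, and a period $T\ge1$, do the following for $s=0,T,2T,\dots$
\begin{enumerate}
\item \emph{Parameter update.} Compute $r_i=r_i(w_s)$, a balanced $\tau$, and the weights \eqref{eq:weights}.
\item \emph{Model weight update.} For $t=s,\dots,s+T-1$, draw $i$ uniformly from $[n]$ and set $w_{t+1}=w_t-\eta v_{i,t}$, where
\[
v_{i,t}=u_i\clip\big(\nabla f_i(w_t),\ r_i+L\norm{w_t-w_s}\big).
\]
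\end{enumerate}
\end{algo}
The clip has no effect on a nonnegative $L$-smooth loss. It only guards against outliers that combine a small score with a large gradient.

We also consider two batch versions, both with $T=1$ and $\eta=1/L$. The \emph{full-batch} version steps along $\frac1n\sum_iv_{i,t}$. The \emph{mini-batch} version draws $m$ indices independently and uniformly at each step. It then takes a full-batch step on these samples alone, with $(m,h)$ in place of $(n,k)$ for an integer $h$.

\subsection{Parameter Update}
\begin{lemma}\label{lem:tau}
Let $y_1\ge\dots\ge y_{n-k}$ be the scores in $K$, and put $y_i=0$ for $i>n-k$. Then
\begin{equation}\label{eq:formula}
\tau=\max_{1\le j\le n-k}\ \min_{0\le l\le k}\ \frac{\sum_{i=1}^{j}y_i+\sum_{i=j+l+1}^{j+k}y_i}{j+k-l}
\end{equation}
is balanced, and it can be computed in $O(n\log n)$ operations.
\end{lemma}

\begin{remark}[Comparison with Trimming]
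With the truncated kernel and $\zeta=1-\lambda$, the original update discards the $k$ largest losses. This can fail where the balanced rule succeeds. Let $\mu/(2L)<\lambda<\mu/L$ and $\lambda\le1/3$. Put $\theta=\mu/(\lambda L)-1\in(0,1)$ and $\nu=\theta\lambda L/(1-2\lambda)<L$. Take $k$ inliers $\frac L2w^2$, another $n-2k$ inliers $\frac\nu2w^2$, and $k$ outliers $\frac L2(w-1-\theta)^2$. Then $f_I=\frac\mu2w^2$ and $\Delta=0$. At $w=1$, trimming discards the first group, and the remaining gradients sum to $(n-2k)\nu-kL\theta=0$. Full-batch trimming is thus stuck, while the balanced rule converges to $0$ by Theorem~\ref{thm:main}.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumption on Inliers}
\begin{assumption}[Smooth Inliers and PL Objective]\label{as:main}
Each $f_i$ with $i\in I$ is $L$-smooth, meaning that its gradient is $L$-Lipschitz. For some $0<\mu\le L$, the objective $f_I$ is $\mu$-PL: $\norm{\nabla f_I(w)}^2\ge2\mu\,\delta(w)$ for all $w$.
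\end{assumption}
\citet{Talak25} also use the PL inequality for $f_I$. They infer it from that of the summands, which is not valid in general, so we assume it directly. We do not need the summands to be PL.

\subsection{Bias and Variance in Updates}
Let $R(w)^2=\frac1n\sum_{i\in I}r_i(w)^2$. A gradient step of length $1/L$ on an $L$-smooth $f_i$ gives the standard bound $\norm{\nabla f_i}^2\le2L(f_i-\inf f_i)$. Hence both scores satisfy
\begin{equation}\label{eq:self}
\norm{\nabla f_i(w)}\le r_i(w)\ \text{ for }i\in I,\qquad R(w)^2\le2L\big(\delta(w)+\Delta\big).
\end{equation}

\begin{lemma}\label{lem:moments}
Suppose that the inliers are $L$-smooth. In Algorithm~\ref{alg:main}, let $s\le t<s+T$, $R=R(w_s)$, and $d_t=\norm{w_t-w_s}$. Then
\[
\Big\|\frac1n\sum_{i=1}^nv_{i,t}-\nabla f_I(w_t)\Big\|\le\sqrt\lambda\,R+3\lambda Ld_t,\qquad
\Big(\frac1n\sum_{i=1}^n\norm{v_{i,t}}^2\Big)^{1/2}\le\sqrt2\,R+Ld_t .
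\]
\end{lemma}
Neither bound involves the size of the outliers. This is why we need no condition on the trajectory.

\subsection{Global Convergence}
Write $\delta_t=\delta(w_t)$, and define
\[
\Err(x)=\frac{xL\Delta}{\mu-xL}\qquad\text{for }0\le x<\mu/L .
\]

\begin{theorem}[Global Convergence of Balanced AAA]\label{thm:main}
Let Assumption~\ref{as:main} hold and let $\lambda<\mu/L$. The following statements hold for every $w_0\in\R^d$ and every choice of outliers.
\begin{enumerate}
\item[(a)] \emph{Full batch.} For all $t\ge0$,
\[
\delta_t\le\Big(1-\frac\mu L+\lambda\Big)^t\delta_0+\frac{\lambda L\Delta}{\mu-\lambda L}.
\]
\item[(b)] \emph{Single samples.} Let $\gamma=\eta L(T-1)$ and $\lambda_\eta=\lambda(1+6\gamma\sqrt\lambda)^2+\eta L(\sqrt2+2\gamma)^2$. If $\gamma\le\frac12$ and $\lambda_\eta<\mu/L$, then Algorithm~\ref{alg:main} satisfies, for all $j\ge0$,
\[
\E\,\delta_{jT}\le q^j\delta_0+\Err(\lambda_\eta),\qquad
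q=1-\big(1-(1-\eta\mu)^T\big)\Big(1-\frac{\lambda_\eta L}{\mu}\Big)<1 .
\]
\item[(c)] \emph{Mini-batches.} Let $h\ge\lambda m$ and $\lambda_m=(\sqrt h+1)^2/m<\mu/L$. For each $t$ there is an event $A_t$, of probability at least $1-t\exp\big(-(\sqrt h-\sqrt{\lambda m})^2\big)$, such that
\[
\E[\delta_t\mathbf 1_{A_t}]\le\Big(1-\frac\mu L+\lambda_m\Big)^t\delta_0+\Err(\lambda_m).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The Cost of Sampling]
For fixed $T$, $\lambda_\eta\to\lambda$ as $\eta\to0$. For $T=1$ we have $\lambda_\eta=\lambda+2\eta L$. In (c), the choice $h=\lceil m(\sqrt\lambda+\epsilon)^2\rceil$ gives $\sqrt{\lambda_m}\le\sqrt\lambda+\epsilon+2/\sqrt m$, with failure probability at most $te^{-m\epsilon^2}$. Both stochastic versions therefore cover every $\lambda<\mu/L$ and approach the error $\Err(\lambda)$. The mini-batch version never makes a full pass over the data, and its batch size is independent of $n$ and $d$.
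\end{remark}

Under the additional hypotheses of \citet{Talak25}, the error term disappears.

\begin{proposition}[Aligned Losses]\label{prop:align}
Let Assumption~\ref{as:main} and \eqref{eq:align} hold, and let every inlier loss be $\mu$-PL. Then $f_I^*=\frac1n\sum_{i\in I}\inf f_i$.
\end{proposition}
In that setting $\Delta=0$ for the gradient score, and also for the loss score if the inlier losses have infimum zero. For $\lambda<\mu/L$, Theorem~\ref{thm:main}(b) then gives $\E\,\delta_{jT}\to0$ at a linear rate with a constant step size. The region of convergence is all of $\R^d$.

\subsection{Optimality}
If there are exactly $k$ outliers, then $f_I$ is $(1-\lambda)L$-smooth. This forces $\mu\le(1-\lambda)L$ unless $f_I$ is constant. The next theorem covers that whole range.

\begin{theorem}[Exact Lower Bounds]\label{thm:lower}
Let $0<\mu\le(1-\lambda)L$. Consider any algorithm, possibly randomized, that has complete access to $f_1,\dots,f_n$, knows $k,L,\mu,\Delta$, and outputs $\hat w$.
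\begin{enumerate}
\item[(a)] If $\lambda<\mu/L$, then for each $\Delta>0$ there is an instance with $\E\,\delta(\hat w)\ge\Err(\lambda)$.
\item[(b)] If $\lambda\ge\mu/L$, then for each $M>0$ there is an instance with $\Delta=0$ and $\E\,\delta(\hat w)\ge M$. This instance satisfies the hypotheses of Proposition~\ref{prop:align}.
\end{enumerate}
In both cases Assumption~\ref{as:main} holds, $d=1$, and all $n$ losses are $L$-smooth convex quadratics with minimum zero.
\end{theorem}

\begin{remark}[Convergence and the Outlier Fraction]
Theorems~\ref{thm:main} and~\ref{thm:lower} give the relation sought by \citet{Talak25}. The breakdown point is $\mu/L$, and below it the minimax excess loss is $\Err(\lambda)$. These are worst-case statements. Recovery at much higher outlier rates, as in their experiments, can only be guaranteed by using more structure than Assumption~\ref{as:main} provides.
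\end{remark}

\section{Applications to Byzantine-Robust Learning}\label{sec:apps}

\subsection{Robust Summation}
\begin{corollary}\label{cor:sum}
For every real $k>0$, there is a threshold $\tau$, computable in polynomial time from $k$ and $(\omega_i,\norm{z_i})_i$, such that $\sum_i\omega_i\clip(z_i,\tau)$ is a $(k,1)$-robust summation.
\end{corollary}
This answers the question in Section~3.4 of \citet{Gaucher25}. By their Theorems~3.3 and~3.5, such a rule gives their gossip algorithm the optimal breakdown point.

\subsection{Robust Averaging}
Let $n>2k$. For a set $S$ of size $n-k$, let $\bar z_S$ be the mean of $(z_i)_{i\in S}$, and let $V_S=\frac1{n-k}\sum_{i\in S}\norm{z_i-\bar z_S}^2$. A rule has robustness coefficient $\kappa$ if its output $x$ always satisfies $\norm{x-\bar z_S}^2\le\kappa V_S$ for all such $S$. \citet{Allouah23a} prove that $\kappa\ge k/(n-2k)$ for every rule. We attain this bound with the centered clipping iteration of \citet{Karimireddy21}.

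\begin{corollary}\label{cor:mean}
Let $x_0$ be a coordinate-wise median of $z_1,\dots,z_n$, and let
\[
x_{t+1}=x_t+\frac1{n-k}\sum_{i=1}^n\clip(z_i-x_t,\tau_t),
\]
where $\tau_t$ is balanced for the scores $\norm{z_i-x_t}$. Put $\alpha=k/(n-k)<1$. Then $x_t$ has robustness coefficient $(1+2\alpha^{t-1})\,k/(n-2k)$. The sequence is bounded, and each of its limit points has coefficient $k/(n-2k)$.
\end{corollary}

\subsection{Learning under Gradient Dissimilarity}
Let $|I|=n-k$ and $F=\frac1{n-k}\sum_{i\in I}f_i$, with infimum $F^*$. The inliers have $(G,B)$-gradient dissimilarity if
\begin{equation}\label{eq:GB}
\frac1{n-k}\sum_{i\in I}\norm{\nabla f_i(w)-\nabla F(w)}^2\le G^2+B^2\norm{\nabla F(w)}^2\quad\text{for all }w .
\end{equation}
For $G>0$, \citet{Allouah23b} show that a bounded error requires $\lambda<1/(2+B^2)$, and that the error is then at least $\frac{G^2}{8\mu}\frac{k}{n-(2+B^2)k}$. We attain this breakdown point and find the exact error, which is four times their lower bound.

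\begin{theorem}\label{thm:GB}
Let $F$ be $L$-smooth and $\mu$-PL with $\mu\le L$, let \eqref{eq:GB} hold, and let $\lambda<1/(2+B^2)$. Use the gradient score and the full-batch step $w_{t+1}=w_t-\frac1{L(n-k)}\sum_iu_i\nabla f_i(w_t)$. With $\alpha=k/(n-k)$,
\[
F(w_t)-F^*\le\Big(1-\frac\mu L\big(1-\alpha(1+B^2)\big)\Big)^t\big(F(w_0)-F^*\big)+\frac{G^2}{2\mu}\cdot\frac{k}{n-(2+B^2)k}.
\]
No algorithm can guarantee an expected error smaller than the last term on this class.
\end{theorem}

\section{Related Work}\label{sec:lit}

\subsection{Training with Loss-Based Weights}
\citet{Shen19} and \citet{Shah20} analyze methods that train on the samples of lowest loss. \citet{Peng23} prove convergence of reweighting schemes to stationary points of a smoothed robust objective. The closest result of this type is Theorem~1 of \citet{Haddock26}, which gives linear convergence of SGD with a loss-quantile filter. It requires convex inliers that all vanish at the optimum, strong convexity on every large set of inliers, and smooth outliers. Like us, they use smoothness to bound gradients by losses. \emph{Our result allows nonconvex and noisy inliers and unrestricted outliers, and it has a matching lower bound.}

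\subsection{Clipping and Robust Aggregation}
\citet{Karimireddy21} introduced centered clipping, and \citet{He22} analyzed clipping with an oracle threshold. Thresholds based on order statistics appear in \citet{Allouah25} and \citet{Gaucher25}. The estimate \eqref{eq:psi} is standard in this literature. \citet{Gaucher26} obtain the coefficient $2k/(n-3k)$ with a Huber estimator. They also reduce robust optimization to gradient descent with biased gradients \citep{Ajalloeian20}, and our descent arguments follow that pattern. Our lower bounds refine the construction of \citet{Allouah23b}, in which three groups of quadratics admit two indistinguishable inlier sets. \emph{What is new is the balanced threshold, which matches the oracle constant without knowing the inliers, and the exact limits that follow from it.}

\subsection{Robust Stochastic Optimization}
\citet{Diakonikolas19}, \citet{Prasad20}, and \citet{Gao25} use high-dimensional robust estimation to filter or estimate gradients. They assume bounds such as one on the operator norm of the gradient covariance, under which the dependence on the dimension can be much better than ours. \emph{Our optimality claims concern the classes defined by Assumption~\ref{as:main} and by \eqref{eq:GB}.}

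\section{Conclusion}\label{sec:conc}
With the Huber kernel and a balanced threshold, adaptive alternation converges from every initialization, with the best possible breakdown point and error. The same threshold attains the known lower bounds for robust summation and averaging. Our results are theoretical, and we report no experiments. The method needs a bound $k$ on the number of outliers, and its error bound depends on $k$ even if there are fewer. We do not claim that its iteration count is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
If more than $k$ scores in $K$ exceeded $\tau$, taking $k$ of them as $P$ would give $\Lambda(\tau)>k\tau$. So at most $2k$ scores exceed $\tau$ in total.

Fix $S$. Let $S^c$ be its complement and let $Q=\sum_{i\in S}r_i^2$. If $\tau=0$, then $\sum_{i\in K}r_i=\Lambda(0)=0$. At most $k$ scores are then nonzero, and \eqref{eq:sharp} follows from the Cauchy--Schwarz inequality.

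Otherwise, rescale the scores so that $\tau=1$ and $\Lambda(1)=k$. Put $\phi(r)=(r-1)_+$ and $\psi(r)=\min\{r,1\}$. We use the elementary bounds
\begin{equation}\label{eq:amgm}
\phi(r)\le\frac{r^2}4,\qquad r\le\frac{r^2}{4a}+a\quad\text{for all }a>0 .
\end{equation}
Let $j=|S\cap H|\le k$. Then $|S^c\cap H|=k-j$, and so $|S^c\cap K|\le j$. We will show that
\begin{equation}\label{eq:goal}
\Psi_S(1)\le\frac Q{4s}+ks\qquad\text{for every }s>0 .
\end{equation}
The infimum of the right side is $\sqrt{kQ}$, so this gives the first inequality in \eqref{eq:sharp}.

\paragraph{Case $s\ge1$.} By \eqref{eq:amgm} and $\psi\le1$, the terms of $\Psi_S(1)-Q/(4s)$ satisfy
\[
\begin{array}{ll}
i\in S\cap H:& \phi(r_i)-r_i^2/(4s)\le s-1,\\
i\in S^c\cap H:& \psi(r_i)\le1,\\
i\in S\cap K:& \phi(r_i)-r_i^2/(4s)\le(1-1/s)\,\phi(r_i),\\
i\in S^c\cap K:& \psi(r_i)\le(1-1/s)\,\psi(r_i)+1/s .
\end{array}
\]
The set $P=S^c\cap K$ is admissible in the definition of $\Lambda(1)$. Summing therefore gives
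\[
\Psi_S(1)-\frac Q{4s}\le j(s-1)+(k-j)+\Big(1-\frac1s\Big)k+\frac js
=j\Big(s-2+\frac1s\Big)+k\Big(2-\frac1s\Big).
\]
Since $s-2+1/s\ge0$ and $j\le k$, this is at most $ks$.

\paragraph{Case $0<s<1$.} Define an injection $\pi:K\to S$ that is the identity on $S\cap K$ and maps $S^c\cap K$ into $S\cap H$. This is possible because $|S^c\cap K|\le j$, and it satisfies $r_{\pi(i)}\ge r_i$. Let $P$ attain the maximum in $\Lambda(1)$, and let $P'=\pi(P)$. Since $\phi$ and $\psi$ are nonnegative and nondecreasing,
\begin{equation}\label{eq:transfer}
\sum_{i\in S\setminus P'}\phi(r_i)+\sum_{i\in P'}\psi(r_i)\ge k,\qquad |P'|\le k .
\end{equation}
Define $D(r)=\big(r^2/4-s\,\phi(r)\big)/(1-s)$. We claim that
\[
D(r)\ge\phi(r)\qquad\text{and}\qquad D(r)\ge\psi(r)-(1-s).
\]
The first bound is $\phi(r)\le r^2/4$. For $r\le1$, the second is \eqref{eq:amgm} with $a=1-s$. For $r\ge1$, it follows from $r^2/4-s(r-1)=(r/2-s)^2+s(1-s)$, which gives $D(r)\ge s$.

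Apply the first bound on $S\setminus P'$ and the second on $P'$. By \eqref{eq:transfer},
\[
\sum_{i\in S}D(r_i)\ge k-k(1-s)=ks .
\]
Multiplying by $(1-s)/s$ and rearranging, we get
\begin{equation}\label{eq:small}
\sum_{i\in S}\phi(r_i)+k\le\frac Q{4s}+ks .
\end{equation}
This implies \eqref{eq:goal}, because $\sum_{i\in S^c}\psi(r_i)\le k$.

Finally, \eqref{eq:small} with $s=\frac12$ gives $k\le Q$, which is the second inequality in \eqref{eq:sharp}. \qed

\section{Proof of Lemma~\ref{lem:tau}}
We can write $\Lambda(\tau)$ as the maximum of $\sum_{i\in J}(y_i-\tau)+\sum_{i\in P}\min\{y_i,\tau\}$ over disjoint $J,P\subseteq[n-k]$ with $|P|\le k$. Fix $|J|=j$. Both summands are nondecreasing in $y_i$ and the second is nonnegative. So it is optimal to take $P$ as large as allowed and to let $J\cup P$ hold the largest scores. The difference $(y-\tau)-\min\{y,\tau\}$ is also nondecreasing in $y$, so it is optimal to put the largest $j$ scores in $J$. Hence
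\[
\Lambda(\tau)-k\tau=\max_{0\le j\le n-k}\Lambda_j(\tau),\qquad
\Lambda_j(\tau)=\sum_{i=1}^j(y_i-\tau)+\sum_{i=j+1}^{j+k}\min\{y_i,\tau\}-k\tau .
\]
We always have $\Lambda_0\le0$. Since the $y_i$ are sorted,
\[
\Lambda_j(\tau)=\min_{0\le l\le k}\Big[\sum_{i=1}^jy_i+\sum_{i=j+l+1}^{j+k}y_i-(j+k-l)\tau\Big].
\]
For $j\ge1$, this function is strictly decreasing, and its root is the inner minimum in \eqref{eq:formula}. Thus \eqref{eq:formula} is the largest of these roots. At that point every $\Lambda_j$ is nonpositive and one of them vanishes, so the threshold is balanced.

Each $\Lambda_j$ is piecewise linear with breakpoints $y_{j+1},\dots,y_{j+k}$. After sorting and computing prefix sums, its value at a breakpoint takes $O(1)$ operations. Binary search then finds each root in $O(\log n)$ operations. \qed

\section{Proof of Lemma~\ref{lem:moments}}
For $i\in I$, smoothness and \eqref{eq:self} give $\norm{\nabla f_i(w_t)}\le r_i+Ld_t$. Hence $v_{i,t}=u_i\nabla f_i(w_t)$ for inliers, and
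\[
\Big\|\sum_iv_{i,t}-n\nabla f_I(w_t)\Big\|\le\sum_{i\in I}(1-u_i)(r_i+Ld_t)+\sum_{i\in O}u_i(r_i+Ld_t)\le\Psi_I(\tau)+3kLd_t .
\]
The last step uses $|O|\le k$ and the fact that at most $2k$ weights differ from $1$. Theorem~\ref{thm:bias} gives $\Psi_I(\tau)\le\sqrt{knR^2}=n\sqrt\lambda R$, which proves the first bound.

For every $i$ we have $\norm{v_{i,t}}\le\min\{r_i,\tau\}+Ld_t$. By \eqref{eq:sharp},
\[
\sum_i\min\{r_i,\tau\}^2\le nR^2+k\tau^2\le2nR^2 .
\]
The second bound follows from Minkowski's inequality. \qed

\section{Proof of Theorem~\ref{thm:main}}
\paragraph{Part (a).} Since $f_I$ is $L$-smooth, every vector $g$ satisfies
\begin{equation}\label{eq:descent}
f_I(w-g/L)\le f_I(w)-\frac{\norm{\nabla f_I(w)}^2}{2L}+\frac{\norm{g-\nabla f_I(w)}^2}{2L}.
\end{equation}
For the full-batch direction, Lemma~\ref{lem:moments} with $d_t=0$ and \eqref{eq:self} give $\norm{g-\nabla f_I(w_t)}^2\le2\lambda L(\delta_t+\Delta)$. With the PL inequality,
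\[
\delta_{t+1}\le(1-\mu/L+\lambda)\,\delta_t+\lambda\Delta .
\]
Iterating proves (a), since $\lambda\Delta/(\mu/L-\lambda)=\Err(\lambda)$.

\paragraph{Part (b).} Condition on the history up to the start $s$ of a period. Put $R=R(w_s)$ and $D_t=(\E\,d_t^2)^{1/2}$. Lemma~\ref{lem:moments} and Minkowski's inequality give $D_{t+1}\le D_t+\eta(\sqrt2R+LD_t)$, with $D_s=0$. For $s\le t<s+T$, it follows that
\[
LD_t\le\sqrt2R\big((1+\eta L)^{t-s}-1\big)\le\sqrt2R\,(e^\gamma-1)\le2\gamma R,
\]
where the last step uses $\gamma\le\frac12$. Let $e_t=\frac1n\sum_iv_{i,t}-\nabla f_I(w_t)$, and let $v_t$ be the sampled direction. Applying Lemma~\ref{lem:moments} again,
\[
\E\norm{e_t}^2\le\lambda(1+6\gamma\sqrt\lambda)^2R^2,\qquad \E\norm{v_t}^2\le(\sqrt2+2\gamma)^2R^2 .
\]
The PL inequality gives
\[
\nabla f_I(w_t)^{\mathsf T}\big(\nabla f_I(w_t)+e_t\big)\ge\tfrac12\norm{\nabla f_I(w_t)}^2-\tfrac12\norm{e_t}^2\ge\mu\delta_t-\tfrac12\norm{e_t}^2 .
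\]
By smoothness and then \eqref{eq:self},
\[
\E\,\delta_{t+1}\le(1-\eta\mu)\,\E\,\delta_t+\frac\eta2\E\norm{e_t}^2+\frac{L\eta^2}2\E\norm{v_t}^2
\le(1-\eta\mu)\,\E\,\delta_t+\eta L\lambda_\eta(\delta_s+\Delta).
\]
Here $\eta\mu<1$, because $2\eta\mu\le2\eta L\le\lambda_\eta<1$. With $a=1-(1-\eta\mu)^T$, the $T$ steps of the period yield
\[
\E\,\delta_{s+T}\le(1-a)\delta_s+a\,\frac{\lambda_\eta L}\mu(\delta_s+\Delta)=q\,\delta_s+(1-q)\,\Err(\lambda_\eta).
\]
Taking total expectations and iterating over periods proves (b).

\paragraph{Part (c).} The hypotheses imply $1\le h<m$. Call a batch good if at most $h$ of its draws are outliers. Let $A_t$ be the event that the first $t$ batches are good.

The number of outlier draws in a batch is binomial with mean at most $\lambda m$. By the Chernoff bound, a batch is bad with probability at most $\exp\big(-h\log\frac h{\lambda m}+h-\lambda m\big)$. Since $\log x\ge2(1-x^{-1/2})$, this is at most $\exp\big(-(\sqrt h-\sqrt{\lambda m})^2\big)$. A union bound gives the stated probability.

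Now condition on the first $t$ batches, and put $R=R(w_t)$. For the next batch, define $\hat g=\frac1m\sum\nabla f_i(w_t)$ and $\hat R^2=\frac1m\sum r_i^2$, with both sums over the inlier draws. Then
\[
\E\,\hat g=\nabla f_I(w_t),\qquad \E\norm{\hat g-\nabla f_I(w_t)}^2\le R^2/m,\qquad \E\,\hat R^2=R^2 .
\]
On a good batch, \eqref{eq:psi} and Theorem~\ref{thm:bias} show that the update direction $g$ satisfies $\norm{g-\hat g}^2\le(h/m)\hat R^2$. By Minkowski's inequality,
\[
\E\big[\norm{g-\nabla f_I(w_t)}^2\mathbf 1_{\rm good}\big]\le\lambda_mR^2 .
\]
Multiply \eqref{eq:descent}, after subtracting $f_I^*$, by $\mathbf 1_{A_{t+1}}$. The PL inequality and \eqref{eq:self} give
\[
\E[\delta_{t+1}\mathbf 1_{A_{t+1}}]\le(1-\mu/L+\lambda_m)\,\E[\delta_t\mathbf 1_{A_t}]+\lambda_m\Delta .
\]
Iterating proves (c). \qed

\section{Proof of Proposition~\ref{prop:align}}
Along the flow $\dot w=-\nabla f_I(w)$, the PL inequality gives $\dot\delta\le-2\mu\delta$. It also gives $\norm{\dot w}\le-\frac{d}{dt}\sqrt{2\delta/\mu}$ while $\delta>0$. So the flow from any $w$ has finite length and converges to a point $p(w)$ of the set $Z$ of minimizers of $f_I$. By \eqref{eq:align}, no inlier loss increases along the flow. Their total decrease is $n\delta(w)$, and hence
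\[
f_i(p(w))\ge f_i(w)-n\delta(w)\qquad\text{for }i\in I .
\]
Fix $i\in I$ and $z\in Z$. Put $g=\nabla f_i(z)$, $\theta=1/((n+1)L)$, and $w=z+\theta g$. Smoothness gives $f_i(w)\ge f_i(z)+(\theta-L\theta^2/2)\norm g^2$ and $\delta(w)\le L\theta^2\norm g^2/2$. With the PL inequality for $f_i$,
\[
f_i(p(w))\ge f_i(z)+\frac\theta2\norm g^2\ge f_i(z)+\theta\mu\big(f_i(z)-\inf f_i\big).
\]
Thus $C=\sup_{z\in Z}\big(f_i(z)-\inf f_i\big)$ satisfies $C\ge(1+\theta\mu)C$. The losses are nonnegative, so $0\le C\le nf_I^*<\infty$, and therefore $C=0$. Every point of $Z$ thus minimizes every inlier loss. \qed

\section{Proof of Theorem~\ref{thm:lower}}
We build one dataset with two admissible inlier sets, whose excess losses are $\frac\mu2(w-b)^2$ and $\frac\mu2(w+b)^2$. The output has the same distribution in both cases, and
\begin{equation}\label{eq:two}
\frac12\Big[\frac\mu2(\hat w-b)^2+\frac\mu2(\hat w+b)^2\Big]\ge\frac{\mu b^2}2 .
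\end{equation}
So the expected excess loss is at least $\mu b^2/2$ for one of the two sets.

\paragraph{Part (a).} Since $\lambda<\mu/L\le1-\lambda$, we have $n>2k$ and $\nu:=(\mu-\lambda L)/(1-2\lambda)\in(0,L]$. Take $k$ copies of $\frac L2(w-a)^2$, $k$ copies of $\frac L2(w+a)^2$, and $n-2k$ copies of $\frac\nu2w^2$. Either of the first two groups may be the outliers. With $\theta=\lambda L/\mu<1$,
\[
f_I(w)=\frac{\lambda L}2(w\mp a)^2+\frac{\mu-\lambda L}2w^2=\frac\mu2(w\mp\theta a)^2+\frac\mu2\theta(1-\theta)a^2 .
\]
Choose $a$ so that the last term equals $\Delta$. Then \eqref{eq:two} with $b=\theta a$ gives the bound $\mu\theta^2a^2/2=\theta\Delta/(1-\theta)=\Err(\lambda)$.

\paragraph{Part (b).} Let $j=\min\{k,n-k\}$ and $L'=\mu n/j$. The hypotheses give $\mu\le L'\le L$. Take $j$ copies of $\frac{L'}2(w-b)^2$, $j$ copies of $\frac{L'}2(w+b)^2$, and $n-2j$ zero functions. Either of the first two groups may be the outliers, and then $f_I=\frac\mu2(w\mp b)^2$. Every loss is $\mu$-PL, \eqref{eq:align} holds, and $\Delta=0$. Choose $b$ with $\mu b^2/2\ge M$. \qed

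\section{Proofs for Section~\ref{sec:apps}}
\paragraph{Proof of Corollary~\ref{cor:sum}.}
Let $W=\sum_i\omega_i$. If $W\le k$, take $\tau=0$ and apply the Cauchy--Schwarz inequality. Otherwise, represent the samples by consecutive subintervals of $[0,W)$ of lengths $\omega_i$, in decreasing order of $r_i=\norm{z_i}$. Let $r$ be the resulting step function, and put $H=[0,k)$ and $K=[k,W)$. In \eqref{eq:psi} and Definition~\ref{def:tau}, replace sums by integrals and cardinality by Lebesgue measure. Then
\[
\Lambda(\tau)=\int_K(r-\tau)_++\max_{P\subseteq K,\ |P|\le k}\int_P\big(\tau-|r-\tau|\big).
\]
The maximum is attained by filling $P$ greedily with the largest positive values of the integrand. So $\Lambda$ is continuous and piecewise linear, with breakpoints among the $O(n^2)$ numbers $r_i/2$ and $(r_i+r_j)/2$. The function $\Lambda(\tau)-k\tau$ is nonnegative at $0$ and nonpositive at $\max_ir_i$. A balanced threshold therefore exists and can be found exactly in polynomial time.

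The proof of \eqref{eq:sharp} in Appendix~\ref{app:bias} uses only pointwise inequalities, the Cauchy--Schwarz inequality, additivity of $|\cdot|$, and the map $\pi$. Here $S^c\cap K$ and $S\cap H$ are finite unions of intervals, and the first has measure at most that of the second. So $\pi$ can be taken to be an injective piecewise translation, which preserves measure. The proof then applies line by line and gives $\Psi_S(\tau)^2\le k\sum_{i\in S}\omega_ir_i^2$. With \eqref{eq:psi}, this is the claim. \qed

\paragraph{Proof of Corollary~\ref{cor:mean}.}
Fix $S$ of size $n-k$. We have
\[
(n-k)(x_{t+1}-\bar z_S)=\sum_{i=1}^n\clip(z_i-x_t,\tau_t)-\sum_{i\in S}(z_i-x_t).
\]
By \eqref{eq:psi} and Theorem~\ref{thm:bias},
\[
\norm{x_{t+1}-\bar z_S}^2\le\frac k{(n-k)^2}\sum_{i\in S}\norm{z_i-x_t}^2=\alpha\big(V_S+\norm{x_t-\bar z_S}^2\big).
\]
Since $\alpha/(1-\alpha)=k/(n-2k)$, it follows that
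\[
\norm{x_t-\bar z_S}^2\le\frac k{n-2k}V_S+\alpha^t\norm{x_0-\bar z_S}^2 .
\]
In each coordinate, at least $n/2-k$ points of $S$ are at least as far from the mean of $S$ as the median is. Summing over coordinates gives $\norm{x_0-\bar z_S}^2\le\frac{2(n-k)}{n-2k}V_S=\frac2\alpha\cdot\frac k{n-2k}V_S$. This proves the bound for $x_t$ and shows that the sequence is bounded. Letting $t\to\infty$ along a convergent subsequence proves the last claim. \qed

\paragraph{Proof of Theorem~\ref{thm:GB}.}
Let $g=\frac1{n-k}\sum_iu_i\nabla f_i(w_t)$. By \eqref{eq:psi}, Theorem~\ref{thm:bias}, and \eqref{eq:GB},
\[
\norm{g-\nabla F(w_t)}^2\le\frac\alpha{n-k}\sum_{i\in I}\norm{\nabla f_i(w_t)}^2\le\alpha\big(G^2+(1+B^2)\norm{\nabla F(w_t)}^2\big).
\]
The condition on $\lambda$ says that $\alpha(1+B^2)<1$. Apply \eqref{eq:descent} to $F$ and use the PL inequality:
\[
F(w_{t+1})-F^*\le\Big(1-\frac\mu L\big(1-\alpha(1+B^2)\big)\Big)\big(F(w_t)-F^*\big)+\frac{\alpha G^2}{2L}.
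\]
Iterating gives the upper bound, because $\alpha/(1-\alpha(1+B^2))=k/(n-(2+B^2)k)$.

For the lower bound, put $\chi=(1-\alpha)/\alpha=(n-2k)/k>B^2$ and $\theta=1-B^2/\chi\in(0,1]$. Choose $b$ with $\mu^2b^2=G^2/(\chi-B^2)$, and define
\[
F_\pm(w)=\frac\mu2(w\mp b)^2,\qquad \ell_0(w)=\frac{\theta\mu}2w^2,\qquad \ell_\pm=\frac{F_\pm-(1-\alpha)\ell_0}\alpha .
\]
The functions $\ell_\pm$ are strictly convex quadratics. Adding a constant makes them nonnegative and changes neither gradients nor excess losses. Take $k$ copies of each of $\ell_+$ and $\ell_-$, and $n-2k$ copies of $\ell_0$. If the copies of $\ell_\mp$ are the outliers, the inlier average is $F_\pm$. By convexity of the square, the variance of the inlier gradients is
\[
\chi\,(F_\pm'-\ell_0')^2=\chi\big((1-\theta)F_\pm'\mp\theta\mu b\big)^2\le\chi(1-\theta)(F_\pm')^2+\chi\theta\mu^2b^2=B^2(F_\pm')^2+G^2 .
\]
Both inlier sets therefore satisfy \eqref{eq:GB}. By \eqref{eq:two}, one of them has expected error at least
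\[
\frac{\mu b^2}2=\frac{G^2}{2\mu(\chi-B^2)}=\frac{G^2}{2\mu}\cdot\frac k{n-(2+B^2)k}.
\]
This completes the proof. \qed

\end{document}
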